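\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\D}{\mathbf{D}}
\newcommand{\cost}{\mathbf{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Ent}{\mathrm{Ent}_{\mu_0}}
\newcommand{\eb}{\overline{e}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A short proof of the particle limit for the Dirichlet transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pal and Wong proved that a conditioned system of $N$ particles with small Dirichlet noise converges to the solution of an optimal transport problem on the unit simplex in $\R^n$. The squared Wasserstein error is almost surely $O(N^{-1/n}\log N)$. We give a short proof of this theorem under the same hypotheses. One application of Jensen's inequality yields a deterministic bound, valid for all $N$ and all noise levels, and reduces the theorem to an elementary estimate for empirical measures, which we prove. The same bound doubles the exponent when $n\ge4$. We also shorten the proof of their second main result, the convexity of entropy plus $n$ times the transport cost along the displacement interpolation.
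\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $n\ge2$ and write $\Delta_n=\{p\in(0,1)^n:\sum_i p_i=1\}$. The Dirichlet transport is the Monge--Kantorovich problem on $\Delta_n$ with cost
\begin{equation}\label{eq:cost}
c(p,q)=\log\Big(\frac1n\sum_{i=1}^n\frac{q_i}{p_i}\Big)-\frac1n\sum_{i=1}^n\log\frac{q_i}{p_i}.
\end{equation}
It arose in the work of Pal and Wong on portfolio theory and information geometry \cite{PW16,PW18}. In \cite{PW20} they obtained its solution as the limit of a particle system, in the spirit of the small-noise limits of Mikami \cite{Mik04} and L\'eonard \cite{Leo12}. Draw $N$ points from each of two distributions $P_0$ and $P_1$. Weight every matching of the two samples by $\exp(-\lambda\times\text{total cost})$, and let $M_N$ be the weighted average of the matchings. Their main theorem says that, under a regularity assumption and with $\lambda$ of order $N^{2/n}$, the squared Wasserstein distance from $M_N$ to the optimal coupling is almost surely $O(N^{-1/n}\log N)$. Later work on such random matchings, for example \cite{HLP20,DLP26}, treats fixed $\lambda$. We know of no other proof of the joint limit.

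The proof in \cite{PW20} separates good permutations from bad ones by means of two thresholds and bounds the weight of the bad ones. It then balances the thresholds against $\lambda$ and the concentration inequalities of Fournier and Guillin \cite{FG15}. In Section~\ref{sec:MSP} we prove the theorem (Theorem~\ref{thm:main}) without any of these steps. Since $M_N$ is an average, only the \emph{mean} energy of the random matching matters. For a Gibbs measure on $N!$ points this mean exceeds the minimum by at most $\lambda^{-1}\log N!$. What remains is the distance between a measure and a sample from it. A crude bound suffices, and we prove it in Lemma~\ref{lem:emp}. The only results quoted in the proof are Birkhoff's theorem on doubly stochastic matrices and the bounded differences inequality.

The ingredients have a history. From \cite{PW20} we keep the identity in Lemma~\ref{lem:identity} and the comparison with an optimally matched auxiliary sample. The bound on the mean energy is a standard consequence of the Gibbs variational principle. That principle is recorded for these weights by Harchaoui, Liu and Pal \cite{HLP20}, and Berman \cite{Ber13} relates permanents at low temperature to optimal transport. Turning excess cost into distance by strong convexity is an idea of Ambrosio reported in \cite{Gig11} and developed in \cite{LN20,GMT22}. For the quadratic cost without noise, two-sample bounds similar to \eqref{eq:key} below are given by Balakrishnan and Manole \cite{BM25}. Lemma~\ref{lem:emp} is known, and its proof is the dyadic argument of \cite{AKT84,DSS13,BLG14}, arranged as in Weed and Bach \cite{WB19}.

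Section~\ref{sec:entropy}, which is independent of Section~\ref{sec:MSP}, treats the other main result of \cite{PW20}, on the convexity of entropy (Theorem~\ref{thm:entropy}). As in that paper, we follow McCann \cite{McC97} in reducing the claim to concavity of a log-determinant. The saving is in the Jacobian. In \cite{PW20} it is assembled from three changes of variables. In the exponential coordinates of \cite{PW18} it takes one differentiation.

\section{The transport problem}\label{sec:transport}

This section fixes notation, mostly that of \cite{PW20}. Section~\ref{sec:interp} is needed only for the result on entropy.

\subsection{The cost function}

The simplex is a commutative group under the operation $(p\odot q)_i\propto p_iq_i$. The identity is $\eb=(1/n,\dots,1/n)$, and $(p^{-1})_i\propto1/p_i$. In these terms
\begin{equation}\label{eq:cost.group}
c(p,q)=-\log n-\frac1n\sum_{i=1}^n\log(q\odot p^{-1})_i=c(q^{-1},p^{-1}).
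\end{equation}
By the AM--GM inequality $c(p,q)\ge0$, with equality only for $p=q$.

The exponential coordinates $\theta(p)=(\log(p_i/p_n))_{i<n}$ identify $(\Delta_n,\odot)$ with $(\R^{n-1},+)$. We have $\partial p/\partial\theta_i=p_i(e_i-p)$, where $e_1,\dots,e_n$ are the vertices of the simplex. Thus the Jacobian matrix of $\theta\mapsto(p_1,\dots,p_{n-1})$ is
\begin{equation}\label{eq:Sigma}
\Sigma(p)=(p_i\delta_{ij}-p_ip_j)_{i,j<n},\qquad \det\Sigma(p)=p_1\cdots p_n.
\end{equation}
Consequently the reference measure $d\mu_0=dp_1\cdots dp_{n-1}/(p_1\cdots p_n)$ is Lebesgue measure in the coordinates $\theta$. In particular it is invariant under $\odot$.

Put $\ell(p)=\sum_i|\log p_i|$. Let $\mathcal L$ consist of the probability measures on $\Delta_n$ for which $\ell$ is integrable, and $\mathcal L_a$ of the absolutely continuous members of $\mathcal L$. We write $\cost(P,Q)$ for the infimum of $\int c\,dR$ over couplings $R$ of $P$ and $Q$. The corresponding infimum for the squared Euclidean distance, in any dimension, is $\W^2(P,Q)$.

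\subsection{Portfolio maps and $L$-divergence}

\begin{defn}
Let $\varphi:\Delta_n\to\R$ be differentiable and exponentially concave, meaning that $e^\varphi$ is concave. Its \emph{portfolio map} and \emph{$L$-divergence} are
\begin{align}
(\bpi(r))_i&=r_i\big(1+\nabla\varphi(r)\cdot(e_i-r)\big),\notag\\
\D[r':r]&=\log\Big(\sum_{i=1}^n(\bpi(r))_i\frac{r_i'}{r_i}\Big)-\varphi(r')+\varphi(r).\label{eq:D}
\end{align}
\end{defn}

The sum in \eqref{eq:D} equals $1+\nabla\varphi(r)\cdot(r'-r)$. So if $\varphi$ is $C^2$, then $\D[\,\cdot:r]$ has a critical point at $r$, and its Hessian there, as a form on tangent vectors, is
\begin{equation}\label{eq:L}
L(r)=-\nabla^2\varphi(r)-\nabla\varphi(r)\otimes\nabla\varphi(r)=-e^{-\varphi(r)}\nabla^2e^{\varphi}(r).
\end{equation}
The function $\varphi_0(r)=\frac1n\sum_i\log r_i$ has $\bpi\equiv\eb$ and $\D[r':r]=c(r,r')$.

\begin{lemma}\label{lem:identity}
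Let $u=\varphi-\varphi_0$. If $\bpi(\hat q)=\hat q\odot p^{-1}$, then for all $q\in\Delta_n$,
\[
c(p,q)-c(p,\hat q)=\D[q:\hat q]+u(q)-u(\hat q).
\]
\end{lemma}

\begin{proof}
By hypothesis $\sum_i(\bpi(\hat q))_i\,q_i/\hat q_i=(\sum_iq_i/p_i)/(\sum_i\hat q_i/p_i)$. Each side of the claim is the logarithm of this number, minus $\varphi_0(q)-\varphi_0(\hat q)$.
\end{proof}

Let $P_0,P_1\in\mathcal L_a$. The optimal coupling $R^*$ is unique and is the law of $(p,T(p))$, $p\sim P_0$, for a map $T$. It has two descriptions \cite[Sections 2.2 and 3.3]{PW20}. There are exponentially concave functions $\varphi$ and $\varphi_1$, with portfolio maps $\bpi$ and $\bpi_1$ defined almost everywhere, such that
\begin{align}
\bpi(q)&=q\odot p^{-1}\quad\text{for $R^*$-a.e.\ }(p,q),\label{eq:dual}\\
\bpi_1(p^{-1})&=q\odot p^{-1}\quad\text{for $R^*$-a.e.\ }(p,q).\label{eq:primal}
\end{align}
We recall this only to identify the functions on which the two theorems place their hypotheses. The proofs start from \eqref{eq:dual} and \eqref{eq:primal}, respectively.

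\subsection{Displacement interpolation}\label{sec:interp}

For $0\le t\le1$ let $\varphi_t=(1-t)\varphi_0+t\varphi_1$. This function is exponentially concave, because a weighted geometric mean of positive concave functions is concave. Its portfolio map is $\bpi_t=(1-t)\eb+t\bpi_1$.

\begin{defn}[\cite{PW18}]
The \emph{displacement interpolation} from $P_0$ to $P_1$ is $P_t=(T_t)_\#P_0$, where $T_t(p)=p\odot\bpi_t(p^{-1})$.
\end{defn}

The following facts are known \cite{PW18,PW20}. We derive them from Lemma~\ref{lem:identity} in the Appendix.

\begin{prop}\label{prop:interp}
Suppose that $e^{\varphi_1}$ is $C^1$ and strictly concave, and let $0\le t\le1$. Then $\bpi_t$ takes values in $\Delta_n$, and $T_t$ is injective. Moreover $P_t\in\mathcal L$ and $\cost(P_0,P_t)=\int c(p,T_t(p))\,dP_0(p)<\infty$.
\end{prop}

\section{Multiplicative Schr\"odinger problem}\label{sec:MSP}

\subsection{The particle system}

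A particle at $p$ jumps to $p\odot Z$, where $Z$ is Dirichlet with all parameters equal to $\lambda/n$. The $\mu_0$-density of $Z$ is proportional to $\prod_iz_i^{\lambda/n}$. By \eqref{eq:cost.group} and the invariance of $\mu_0$, the transition kernel is $e^{-\lambda c(p,q)}\mu_0(dq)$ times a constant depending only on $\lambda$ and $n$.

Let $p(1),p(2),\dots$ and $q(1),q(2),\dots$ be i.i.d.\ sequences with laws $P_0$ and $P_1$. The discrete Schr\"odinger bridge of \cite{PW20} weights each permutation $\sigma\in\mathcal S_N$ by the product of the transition densities from $p(j)$ to $q(\sigma(j))$. After factors that do not depend on $\sigma$ are cancelled, it is
\begin{equation}\label{eq:MN}
M_N=\sum_{\sigma\in\mathcal S_N}\nu^\sigma\,\frac1N\sum_{j=1}^N\delta_{(p(j),q(\sigma(j)))},
\qquad
\nu^\sigma\propto\exp\Big(-\lambda\sum_{j=1}^Nc\big(p(j),q(\sigma(j))\big)\Big),
\end{equation}
where $\sum_\sigma\nu^\sigma=1$. We let $\lambda=\lambda_N>0$ depend on $N$.

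\subsection{Empirical measures}

We use the bounded differences inequality \cite{McD89}. If a function $F$ of $N$ independent random variables changes by at most $b$ when any one of them is changed, then $\mathbb P(F\ge\mathbb EF+s)\le\exp(-2s^2/(Nb^2))$ for $s>0$.

\begin{lemma}\label{lem:emp}
Let $d\ge4$. Let $\mu_N$ be the empirical measure of the first $N$ terms of an i.i.d.\ sequence with law $\mu$ on $[0,1)^d$. Then $\W^2(\mu_N,\mu)=O(N^{-2/d}\log N)$ almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal Q_k$ be the partition of $[0,1)^d$ into $2^{dk}$ cubes of side $2^{-k}$, and put $m_k=\sum_{Q\in\mathcal Q_k}(\mu_N(Q)-\mu(Q))_+$. By the Cauchy--Schwarz inequality,
\[
\mathbb Em_k\le\sum_{Q\in\mathcal Q_k}\sqrt{\mu(Q)/N}\le2^{dk/2}N^{-1/2}.
\]
Let $K=\lfloor d^{-1}\log_2N\rfloor$. We couple $\mu_N$ and $\mu$ in rounds $k=K,K-1,\dots,0$. In round $k$, couple as much of the remaining mass as possible within each $Q\in\mathcal Q_k$. Earlier rounds took equal masses from the two measures in $Q$, so the $\mu_N$-mass left in $Q$ is now $(\mu_N(Q)-\mu(Q))_+$. Hence round $k-1$ moves mass at most $m_k$, and nothing is left after round $0$. Cubes in $\mathcal Q_k$ have squared diameter $d4^{-k}$, so
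\[
F:=\W^2(\mu_N,\mu)\le d4^{-K}+4d\sum_{k=1}^K4^{-k}m_k.
\]
Since $d\ge4$, for $k\le K$ we have $4^{-k}\mathbb Em_k\le2^{K(d/2-2)}N^{-1/2}\le N^{-2/d}$. Thus $\mathbb EF\le4d(K+1)N^{-2/d}$.

Moving one sample point changes the cost of any coupling, and hence $F$, by at most $d/N$. Therefore $\mathbb P\big(F\ge\mathbb EF+d\sqrt{(\log N)/N}\big)\le N^{-2}$. As $2/d\le1/2$, the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Convergence to the optimal coupling}

The regularity assumption is that of \cite[Section 3.3]{PW20}.

\begin{asmp}\label{ass:quad}
The function $\varphi$ in \eqref{eq:dual} is $C^2$, and for some $\alpha,\alpha'>0$ its $L$-divergence satisfies
\[
\alpha\|q'-q\|^2\le\D[q':q]\le\alpha'\|q'-q\|^2,\qquad q,q'\in\Delta_n.
\]
\end{asmp}

\begin{thm}[Pal and Wong]\label{thm:main}
Let $n\ge2$ and $P_0,P_1\in\mathcal L_a$, and suppose that Assumption~\ref{ass:quad} holds. Take $\lambda_N=\frac4\alpha N^{2/n}$ or, more generally, any sequence with $1/\lambda_N=O(N^{-1/n})$. Then, almost surely,
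\[
\W^2(M_N,R^*)=O\big(N^{-1/n}\log N\big).
\]
\end{thm}

\begin{proof}
Put $\hat q(j)=T(p(j))$. Let $L_N$, $\hat L_N$ and $\hat M_N$ be the empirical measures of $q(j)$, $\hat q(j)$ and $(p(j),\hat q(j))$ over $j\le N$. They come from i.i.d.\ sequences with laws $P_1$, $P_1$ and $R^*$.

\medskip
\emph{Step 1.} Define the energy
\[
E(\sigma)=\frac1N\sum_{j=1}^N\D[q(\sigma(j)):\hat q(j)].
\]
Almost surely all the pairs $(p(j),\hat q(j))$ satisfy \eqref{eq:dual}. By Lemma~\ref{lem:identity}, the total cost in \eqref{eq:MN} then differs from $NE(\sigma)$ by a quantity that does not depend on $\sigma$. So $\nu^\sigma\propto e^{-\lambda NE(\sigma)}$. For any $\tau\in\mathcal S_N$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\lambda N\Big(\sum_\sigma\nu^\sigma E(\sigma)-E(\tau)\Big)
=\sum_\sigma\nu^\sigma\log\frac{\nu^\tau}{\nu^\sigma}
\le\log(N!\,\nu^\tau)\le N\log N.
\end{equation}

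\emph{Step 2.} Doubly stochastic matrices are convex combinations of permutation matrices (Birkhoff's theorem). We may therefore choose $\tau$ with $\frac1N\sum_j\|q(\tau(j))-\hat q(j)\|^2=\W^2(L_N,\hat L_N)$. By Assumption~\ref{ass:quad}, $E(\tau)\le\alpha'\W^2(L_N,\hat L_N)$.

Next, couple $M_N$ with $\hat M_N$ by sending mass $\nu^\sigma/N$ from $(p(j),q(\sigma(j)))$ to $(p(j),\hat q(j))$, for each $\sigma$ and $j$. By Assumption~\ref{ass:quad} again, $\alpha\W^2(M_N,\hat M_N)\le\sum_\sigma\nu^\sigma E(\sigma)$. Inserting both bounds in \eqref{eq:jensen} gives
\begin{equation}\label{eq:key}
\W^2(M_N,\hat M_N)\le\frac{\alpha'}{\alpha}\,\W^2(L_N,\hat L_N)+\frac{\log N}{\alpha\lambda}.
\end{equation}

\emph{Step 3.} By \eqref{eq:key} and the triangle inequality,
\begin{equation}\label{eq:final}
\W^2(M_N,R^*)\le2\W^2(\hat M_N,R^*)+\frac{4\alpha'}{\alpha}\Big(\W^2(L_N,P_1)+\W^2(\hat L_N,P_1)\Big)+\frac{2\log N}{\alpha\lambda_N}.
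\end{equation}
Apply Lemma~\ref{lem:emp} with $d=2n$ to the three distances on the right, appending zero coordinates in the case of $P_1$. Every term is almost surely $O(N^{-1/n}\log N)$.
\end{proof}

\subsection{A faster rate}

The choice $d=2n$ ignores the fact that $R^*$ lives on a graph. The next lemma, proved in the Appendix, lets us use it.

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{ass:quad}, the map $S(q)=q\odot\bpi(q)^{-1}$ is well defined and Lipschitz on $\Delta_n$.
\end{lemma}

\begin{cor}\label{cor:fast}
Under the hypotheses of Theorem~\ref{thm:main}, with $\lambda_N=\frac4\alpha N^{2/n}$, almost surely
\[
\W^2(M_N,R^*)=O\big(N^{-2/\max(n,4)}\log N\big).
\]
\end{cor}

\begin{proof}
By \eqref{eq:dual}, the Lipschitz map $q\mapsto(S(q),q)$ sends $\hat L_N$ to $\hat M_N$ and $P_1$ to $R^*$. So the first term in \eqref{eq:final} is at most a constant times $\W^2(\hat L_N,P_1)$. Now use Lemma~\ref{lem:emp} with $d=\max(n,4)$.
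\end{proof}

\begin{rmk}
Suppose that $P_1$ gives mass $1/2$ to each of two sets $A$ and $B$ at distance $\delta>0$. Then $\W^2(L_N,P_1)\ge\delta^2|L_N(A)-1/2|$, which is almost surely not $O(N^{-1/2})$ by the law of the iterated logarithm. Hence the estimate $\W^2(L_N,P_1)=O((N^{-1}\log N)^{2/n})$, used in Step 4 of the proof in \cite{PW20}, does not hold for all $P_1\in\mathcal L_a$ when $n=2,3$. The proof above does not need it and covers these dimensions.
\end{rmk}

\section{Entropy along displacement interpolation}\label{sec:entropy}

\subsection{Statement of the result}

For $P\in\mathcal L_a$ with $\mu_0$-density $\rho$, let $\Ent(P)=\int\log\rho\,dP$. The negative part of $\log\rho$ is $P$-integrable. Indeed $\log\rho=\log g-\ell$, where $g$ is the Lebesgue density of $P$, and $g\log g\ge-1/e$ on a domain of finite volume. Thus $\Ent(P)\in(-\infty,\infty]$.

\begin{asmp}\label{ass:pd}
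The function $\varphi_1$ in \eqref{eq:primal} is $C^2$, and its form \eqref{eq:L} is positive definite at every point of $\Delta_n$.
\end{asmp}

Under this assumption $e^{\varphi_1}$ is strictly concave, so Proposition~\ref{prop:interp} applies.

\begin{thm}[Pal and Wong]\label{thm:entropy}
Let $P_0,P_1\in\mathcal L_a$, and suppose that Assumption~\ref{ass:pd} holds. Then $P_t\in\mathcal L_a$ for all $t$, and $\Ent(P_t)+n\cost(P_0,P_t)$ is a convex function of $t\in[0,1]$.
\end{thm}

\subsection{The Jacobian in exponential coordinates}

\begin{lemma}\label{lem:jac}
Fix $p\in\Delta_n$ and let $r=p^{-1}$. In the coordinates $\theta$, the Jacobian matrix of $T_t$ at $p$ is $\Sigma(\bpi_t(r))^{-1}A_t$. Here $A_t=A_t(p)$ is symmetric, positive definite, and concave in $t\in[0,1]$ in the L\"owner order.
\end{lemma}

\begin{proof}
Put $x=\theta(r)=-\theta(p)$ and $f(x)=\varphi_1(r)-\log r_n$. Since $\partial r/\partial x_i=r_i(e_i-r)$, we have $\partial_if=(\bpi_1(r))_i$ for $i<n$. Differentiate the identity $\theta(T_t(p))=\theta(p)+\theta(\bpi_t(r))$ with respect to $\theta(p)$. By \eqref{eq:Sigma} the result is
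\[
I-t\,\Sigma(\bpi_t(r))^{-1}\nabla^2f(x)=\Sigma(\bpi_t(r))^{-1}A_t,
\qquad A_t:=\Sigma(\bpi_t(r))-t\nabla^2f(x).
\]
Write $\pi=\bpi_1(r)$ and $w=(\pi_i-1/n)_{i<n}$. Then $\frac{d^2}{dt^2}A_t=-2ww^\top$, so $A_t$ is concave. It therefore suffices to check positivity at the endpoints. Clearly $A_0=\Sigma(\eb)$ is positive definite. If $\theta(r')=x+h$, the $L$-divergence of $\varphi_1$ is
\[
\D_1[r':r]=\log\Big(\pi_n+\sum_{i<n}\pi_ie^{h_i}\Big)-f(x+h)+f(x),
\]
whose Hessian at $h=0$ is $A_1$. Positive definiteness of a Hessian at a critical point does not depend on the coordinates. Hence $A_1$ is positive definite by \eqref{eq:L} and Assumption~\ref{ass:pd}.
\end{proof}

The potential $f$ and the matrix $A_1$ come from \cite{PW18}, where $A_1$ is the Riemannian metric of the $L$-divergence and is related to the Jacobian of the transport map.

\subsection{Proof of Theorem \ref{thm:entropy}}

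By Proposition~\ref{prop:interp} and Lemma~\ref{lem:jac}, $T_t$ is a $C^1$-diffeomorphism onto its image, and $P_t\in\mathcal L_a$. Let $\rho_t$ be the $\mu_0$-density of $P_t$. Recall that $\mu_0$ is Lebesgue measure in $\theta$. By \eqref{eq:cost.group} and \eqref{eq:Sigma}, $\det\Sigma(\bpi_t(r))=n^{-n}e^{-nc(p,T_t(p))}$. The change of variables formula therefore reads
\begin{equation}\label{eq:MA}
\log\rho_t(T_t(p))+n\,c(p,T_t(p))=\log\rho_0(p)-n\log n-\log\det A_t(p)
\end{equation}
for $P_0$-a.e.\ $p$. On positive definite matrices $-\log\det$ is convex and decreasing. Since $A_t$ is concave, the right side of \eqref{eq:MA} is convex in $t$. The left side has $P_0$-integrable negative part, and by Proposition~\ref{prop:interp} its integral is $\Ent(P_t)+n\cost(P_0,P_t)$. Integration preserves convexity, also when the value $+\infty$ occurs. \qed

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:interp}]
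Let $\Phi=e^{\varphi_1}$. The tangent plane of $\Phi$ at $r$ takes the value $\Phi(r)(\bpi_1(r))_i/r_i$ at $e_i$. By strict concavity, the gap between this plane and $\Phi$ is positive and increasing along the open segment from $r$ to $e_i$. Since $\Phi>0$, the value at $e_i$ is positive. So $\bpi_1$, and with it $\bpi_t$, takes values in $\Delta_n$.

Let $\D_t$ be the $L$-divergence of $\varphi_t$. Concavity of the logarithm in \eqref{eq:D} gives $\D_t\ge(1-t)\D_0+t\D_1$, which is positive off the diagonal. Take $p,p'\in\Delta_n$ with inverses $r,r'$, and put $u_t=\varphi_t-\varphi_0$. Apply Lemma~\ref{lem:identity} to $\varphi_t$, with $(T_t(p)^{-1},r',r)$ in place of $(p,q,\hat q)$. By \eqref{eq:cost.group} we obtain
\begin{equation}\label{eq:support}
c(p',T_t(p))-c(p,T_t(p))=\D_t[r':r]+u_t(r')-u_t(r).
\end{equation}
If $T_t(p)=T_t(p')$, add \eqref{eq:support} to the same identity with $p$ and $p'$ exchanged. This gives $\D_t[r':r]+\D_t[r:r']=0$, so $p=p'$.

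The point $T_t(p)$ lies on the segment from $p$ to $T_1(p)$. Hence $\ell(T_t(p))\le\ell(p)+\ell(T_1(p))$, and $P_t\in\mathcal L$. From \eqref{eq:cost} we have $c(p,q)\le\ell(p)+\ell(q)$, so all couplings of measures in $\mathcal L$ have finite cost. Taking one of the two points in \eqref{eq:support} to be $\eb$ gives
\[
-c(\eb,T_t(p))\le u_t(p^{-1})-u_t(\eb)\le c(p,T_t(\eb)),
\]
so $u_t(p^{-1})$ is $P_0$-integrable. Finally, every coupling of $P_0$ and $P_t$ is the law of a pair $(p',T_t(p))$ in which both $p$ and $p'$ have law $P_0$. Take expectations in \eqref{eq:support}. The terms in $u_t$ cancel and $\D_t\ge0$, so $T_t$ is optimal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Let $\Phi=e^\varphi$ and
\[
v_i(q)=\Phi(q)+\nabla\Phi(q)\cdot(e_i-q)=\Phi(q)(\bpi(q))_i/q_i.
\]
Then $v(q)\cdot q'=\Phi(q')e^{\D[q':q]}$. By \eqref{eq:dual} there is a point $q^0$ at which all $v_i$ are positive. Since $0\le\D\le2\alpha'$, the ratio $(v(q)\cdot q')/(v(q^0)\cdot q')$ lies in $[e^{-2\alpha'},e^{2\alpha'}]$. Letting $q'\to e_i$ shows that each $v_i$ is bounded above and away from zero. In particular $S$ is well defined, with $S(q)_i\propto1/v_i(q)$, and $\Phi(q)=v(q)\cdot q$ is bounded.

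Assumption~\ref{ass:quad} gives $0\le L\le2\alpha'I$, so $\nabla^2\Phi=-\Phi L$ is bounded as well. The derivative of $v_i$ in a tangent direction $h$ is $h^\top\nabla^2\Phi(q)(e_i-q)$. Thus $v$ is Lipschitz on the convex set $\Delta_n$, and so is $S$.
\end{proof}

\end{document}
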